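# The Overhead of Initializing a Convolutional Network Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give initialization algorithms for convolutional network codes in which the sources send data while the sinks are still learning the network. The network is an unknown linear system over $\mathbb F_q$ with at most $N$ state variables and an unknown initial state. Source $s$ has rate $R_s$, the total rate is $m$, and these rates are assumed to be decodable at every sink. The algorithm of Lvov and Permuter costs source $s$ a total of $R_s(m+1)(2N+1)$ symbols. We show that with a public random seed, no feedback and error probability $\epsilon\le 1/2$, the least worst-case cost is $\kappa_s=(m+R_s+1)N+mR_s$, up to an additive term logarithmic in $1/\epsilon$ and in the numbers of sources and sinks. This cost is attained by exhaustive decoding. A polynomial-time algorithm costs at most $2\kappa_s$ plus $m$ times a logarithmic term. For a single source and $q>m$, a deterministic polynomial-time algorithm that never errs costs $O(mN\log m+m^2)$.

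## I. Introduction

Coding at the relay nodes lets a source multicast at the min-cut rate [1], and linear operations suffice [2], [3]. When the network has cycles and delays, these operations form a convolutional network code. Ho *et al.* [4] showed that the coefficients may be drawn at random. The sinks must then learn the resulting code before they can decode.

Lvov and Permuter [5] solved this initialization problem with pilot sequences. Let $N$ bound the number of state variables, let source $s$ have rate $R_s$, and put $m=\sum_sR_s$. Their algorithm for an unknown initial state sends pilots for $(m+1)(2N+1)$ time units. Each sink then finds a difference equation that links its received symbols to the transmitted ones. No data is sent during this period, so a single source of rate $m$ loses about $2m^2N$ symbols.

In this paper we obtain the same kind of difference equation from an initialization period that carries data. We assume throughout that the rates are decodable and that the sources use no feedback. Put
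$$\kappa_s=(m+R_s+1)N+mR_s. \tag{1}$$
Let $\mathcal S$ and $\mathcal D$ be the sets of sources and sinks, and let $\lambda\ge0$ be an integer. Our results hold over every finite field.

- Algorithm 1 uses a public random seed and exhaustive decoding. It costs source $s$ exactly $\kappa_s+\lambda$ symbols and fails with probability at most $16|\mathcal S||\mathcal D|q^{-\lambda}$ (Theorem 1).
- Every scheme that fails with probability at most $1/2$ on all decodable systems with $N$ state variables costs at least $\kappa_s-\log_q10$. If it sends only pilots, it costs at least $R_s((m+2)N+m-\log_q10)$ (Theorem 2).
- Algorithm 2 uses a public random seed and runs in polynomial time. It costs at most $2\kappa_s+3m\lambda$ and fails with probability at most $(N+4)|\mathcal S||\mathcal D|q^{-\lambda}$ (Theorem 3).
- Algorithm 3 is for a single source. Like the algorithm of [5], it is deterministic, runs in polynomial time and never fails. It costs $O(\beta mN\log m+m^2)$, where $\beta=\lceil\log_q(m+1)\rceil$ (Theorem 4).

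For a single source with $m,\lambda\le N$, the transmission time lost to initialization thus falls from $\Theta(mN)$ to $\Theta(N)$. Shortening the pilots cannot achieve this. For a source of rate one, the best possible gain is only a constant factor.

Unknown networks without memory have been studied under the name of noncoherent network coding [6]–[8]. There, for large fields and long packets, training by coding vectors is asymptotically optimal. Formula (1) agrees with this: at $N=0$ it equals $mR_s$, the cost of the coding vectors. Our results show that pure training can be far from optimal once the network has memory.

The length of a pure training sequence has also been studied in system identification, over the real numbers. The lemma of Willems *et al.* [9] gives length $(m+1)(2N+1)-1$. Shakouri *et al.* [10] proved that its excitation condition is necessary for an input that must serve all controllable systems. Camlibel *et al.* [11] found the shortest experiment designed online, whose worst-case length is $(m+2)N+m$, and noted that random inputs attain it. The duration of Algorithm 1 is the finite-field counterpart of their bound. In all these works the identifier knows the entire input, whereas our sinks know only some checks on it.

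Several of our tools have earlier sources. The count of Hermite forms in Lemma 5 is known; see Lieb [12]. Algorithm 2 was suggested by two-sided tangential interpolation, as developed by Mayo and Antoulas [13]. Algorithm 3 combines Roth's diagonal parity checks [14], their sequential decoding by Forbes and Shpilka [15], and the majority voting of Feng and Rao [16]. Its encoder uses the rank-increasing input choice of van Waarde [17].

Section II defines the problem and Section III lists the algorithms. Sections IV, V and VI analyze them in turn, with the lower bound in Section IV. Section VII concludes. Examples appear in Appendix A and proofs in Appendix B.

## II. Notations and Problem Definition

Let $\mathbb F=\mathbb F_q$. At time $n\ge0$, source $s$ transmits $u_s[n]\in\mathbb F^{R_s}$, where $R_s\ge1$. These vectors together form $u[n]\in\mathbb F^m$. Sink $d$ receives $y_d[n]\in\mathbb F^{l_d}$, where
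$$x[n+1]=Ax[n]+Bu[n],\qquad y_d[n]=C_dx[n]+D_du[n],\qquad x[0]=x_0\in\mathbb F^N. \tag{2}$$
This is the description on which the algorithms of [5] rest. For scalar local encoding kernels the state consists of the symbols on the edges. Smaller systems are padded to dimension $N\ge1$. The nodes know $N$ and the rates, but neither the matrices nor $x_0$.

The network is *admissible* if each transfer matrix $H_d(z)=C_d(zI-A)^{-1}B+D_d$ has rank $m$. Otherwise decoding is impossible even for a known network [5, Theorem 2].

Write $v[a:b]=(v[a],\dots,v[b-1])$. An *initialization scheme* has a *duration* $T$ and *overheads* $r_s$. Each source holds an infinite message over $\mathbb F$. It maps the first $R_sT-r_s$ message symbols injectively to $u_s[0:T]$, and from time $T$ on it sends the remaining symbols unchanged. Hence it loses exactly $r_s/R_s$ time units. The maps may depend on a public random *seed*, independent of the network and the messages. They do not depend on received symbols or on the other sources' messages.

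The scheme has *error probability* at most $\epsilon$ if the following holds for every admissible network, every $x_0$ and all messages. With probability at least $1-\epsilon$, every sink recovers every message symbol from the seed and finitely many of its received symbols. Algorithm 2 of [5] has $T=(m+1)(2N+1)$, $r_s=R_sT$ and $\epsilon=0$.

Polynomials act on sequences through the shift $(zv)[n]=v[n+1]$. A *row* is a row vector over $\mathbb F[z]$. A row $\phi$ *vanishes on $w$ up to $L$* if $(\phi w)[n]=0$ for $0\le n<L$.

Let $w$ consist of some of the coordinates of $(u,y_d)$, and let $H_w$ be its transfer matrix. A row $\phi$ is a *relation* of $w$ if $\phi w$ is the zero sequence for every input, with the given $x_0$. The relations form an $\mathbb F[z]$-module $\mathcal M(w)$. For a set $J$ of coordinates of $y_d$, we write $y_J$ and $H_J$ for the corresponding outputs and transfer matrix.

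We use standard facts on polynomial matrices [18, Ch. 6]. Every module of rows has a *row-reduced* basis, that is, a basis whose leading coefficient vectors are linearly independent. If its rows have degrees $\nu_i$, then the elements of degree less than $h$ form an $\mathbb F$-space of dimension
$$\sum_i\max(h-\nu_i,0). \tag{3}$$
We call $\sum_i\nu_i$ the *degree* of the module.

"Polynomial time" refers to the number of field operations as a function of $N,m,l_d,\lambda$, both for the initialization and for each later time unit.

## III. The Initialization Algorithms

In each algorithm the sink first recovers $u[0:T]$. It then performs the following step, which produces a difference equation of the form used in [5].

**Final step.** Find a nonzero polynomial $P_d$ and a polynomial matrix $G_d$, both of degree at most $N$, such that
$$(P_d(z)y_d)[n]=(G_d(z)u)[n],\qquad 0\le n<T-N. \tag{4}$$
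Choose $m$ independent rows of $G_d$ and use the corresponding equations, for all $n\geq 0$, to compute the rest of $u$.

The first two algorithms share an encoder. Source $s$ has a linear map $\Phi_s:\mathbb F^{R_sT}\to\mathbb F^{r_s}$, whose coordinates we call *checks*. It embeds its $R_sT-r_s$ message symbols linearly in $\ker\Phi_s$ and adds an independent uniform vector $\rho_s$ taken from the seed. The sum is $u_s[0:T]$. Every sink therefore knows the check values $\Phi_su_s[0:T]=\Phi_s\rho_s$. For any fixed messages, $u[0:T]$ is uniform and independent of the maps $\Phi_s$.

**Algorithm 1: Initialization with exhaustive decoding**

1. Set $T=(m+2)N+m+\lambda$ and $r_s=\kappa_s+\lambda$. Draw each $\Phi_s$ uniformly, and encode as above.
2. Each sink chooses a set $J$ of $m$ outputs such that no nonzero row of degree at most $N$ vanishes on $y_J$ up to $T-N$.
3. For each source $s$, the sink does the following.
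   - Enumerate the submodules of $\mathbb F[z]^{1\times(R_s+m)}$ of rank $R_s$ and degree at most $N$. For each, take a row-reduced basis $[P\ \ Q]$ with $P$ square.
   - Whenever $\det P\ne0$, list $v[0:T]$ for all solutions $v$ of $Pv+Qy_J=0$.
   - Take as $u_s[0:T]$ the unique listed block with the correct check values.
4. Perform the final step.

The second algorithm avoids the search by using structured checks. A sink learns one long relation from a single filtered stream. It then derives from it enough short relations to decode the whole source.

**Algorithm 2: Initialization in polynomial time**

1. Set $T=(m+1)(2N+m+\lambda)+N+\lambda$. For source $s$, put
$$k=N+R_s+\lambda,\qquad L_1=N+m(N+k)+\lambda,\qquad L_2=N+1+\lambda.$$
An irreducible polynomial $f$ of degree $k$ is fixed in advance.
2. Draw a uniform row $p$ of $R_s$ polynomials of degree less than $k$, and let $\sigma=p(z)u_s$. Encode with the checks $u_s[0:L_2+k-1]$ and $\sigma[L_2:L_1+N]$. These also determine $\sigma[0:L_2]$.
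3. For each source $s$, each sink does the following.
   - Find the space $Z$ of pairs $(a,b)$ such that $(a\sigma+by_d)[n]=0$ for $0\le n<L_1$. Here $a$ is a polynomial of degree at most $N$, and $b$ is a row of degree less than $N+k$.
   - Let $W$ be the $\mathbb F$-span of the rows $z^i(ap,b)\bmod f$, for $(a,b)\in Z$ and $0\le i<k$.
   - Find the subspace $W_0\subseteq W$ of rows that vanish on $(u_s,y_d)$ up to $L_2$.
   - From a basis of $W_0$, select $R_s$ rows $[P\ \ Q]$ with $\det P\neq0$. Solve $Pu_s=-Qy_d$ from the known initial values.
4. Perform the final step.

The third algorithm is for one source of rate $m\ge2$, and needs two definitions. A block $v[0:L]$ of vectors in $\mathbb F^m$ is *exciting of order $h$* if no nonzero row of degree less than $h$ vanishes on it up to $L-h+1$. This property passes to lower orders and to any longer block that contains the given one.

Put $\beta=\lceil\log_q(m+1)\rceil$ and $t_h=\lfloor4N/h\rfloor+1$. Fix distinct nonzero $\alpha_0,\dots,\alpha_{m-1}\in\mathbb F_{q^\beta}$. The *$h$-sketch* of $v[0:L]$ is the list
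$$\sum_{i=0}^{m-1}\alpha_i^{\,j}\,v_i[\tau-ih],\qquad 0\le j<2t_h,\quad 0\le\tau<L+(m-1)h, \tag{5}$$
where symbols outside the block count as zero. It consists of $2\beta t_h(L+(m-1)h)$ linear forms over $\mathbb F$.

**Algorithm 3: Deterministic initialization for one source**

1. Put $h_0=\lceil32\beta N/m\rceil$ and $h_j=2^jh_0$. Let $K\ge0$ be the least integer with $h_K>2N$.
2. The source prepares the following blocks.
   - A fixed *pilot* of length $(m+1)h_0-1$ that is exciting of order $h_0$.
   - For $1\le j\le K$, a *data block* of length $(m+1)h_j-1$ that is exciting of order $h_j$. The encoder of Lemma 8 produces it from the message.
   - If $K\ge1$, a *header* of length $mh_0+96\beta NK$. The $h_{j-1}$-sketches of the data blocks $j=1,\dots,K$ are mapped by a fixed linear injection to a block of this length whose $h_0$-sketch is zero.
3. The source sends the pilot, the header and the data blocks, in that order.
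4. Each sink applies the decoder of Lemma 9 to the header with $h=h_0$, and then to each data block $j$ in turn with $h=h_{j-1}$.
5. Perform the final step.

## IV. Derivation of Algorithm 1

We first bound the degrees of the relations. The bound applies to the sum of the degrees, and it is this that keeps the overhead small.

**Lemma 1.**

(a) If $w$ has $\ell$ coordinates, then $\mathcal M(w)$ has rank $\ell-\operatorname{rank}H_w$ and degree at most $N$.

(b) Let $u'$ consist of $R$ input coordinates, and let $H_J$ be square and nonsingular. Then $\mathcal M(u',y_J)$ has a row-reduced basis $[P\ \ Q]$ with $P$ a nonsingular $R\times R$ matrix. The sum of its row degrees, and hence the degree of each $R\times R$ minor, is at most $N$.

**Lemma 2.** Let $P$ be a nonsingular $R\times R$ polynomial matrix of degree at most $e$. For every sequence $b$, the equation $Pv=b$ has exactly $q^{\deg\det P}$ solutions. Each is determined by $v[0:e]$ and can be computed recursively in polynomial time, reading $b$ at most $Re$ time units ahead.

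Call the input *informative* for $d$ if every row of degree at most $N$ that vanishes on $(u,y_d)$ up to $T-N$ is a relation.

**Lemma 3.** Suppose the network is admissible and the input is informative for $d$. If $d$ knows $u[0:T]$, then the final step yields an equation valid for all $n\ge0$ and recovers all of $u$.

The next lemma says that a random input quickly exposes false relations.

**Lemma 4.** Let $V$ be a fixed $\mathbb F$-space of rows of degree less than $h$, with $\dim V/(V\cap\mathcal M(w))\le E$. Let $L>N$, and let $u[0:L+h-1]$ be uniform. The probability that some row in $V\setminus\mathcal M(w)$ vanishes on $w$ up to $L$ is at most
$$q^{E-L}+Nq^{N+1-L}.$$
If $h>N$ and $L=N+mh+\lambda$, this probability is at most $2q^{-\lambda}$, even when $V$ contains all rows of degree less than $h$.

It remains to bound the length of the sink's list.

**Lemma 5.** At most $12q^{(m+R)\nu+mR}$ submodules of $\mathbb F[z]^{1\times(R+m)}$ have rank $R$ and degree $\nu$.

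**Theorem 1.** On admissible networks, Algorithm 1 has duration $(m+2)N+m+\lambda$, overheads $\kappa_s+\lambda$ and error probability at most $16|\mathcal S||\mathcal D|q^{-\lambda}$.

Both the duration and every overhead are within $\lambda+\log_q10$ of the best possible for error probability at most $1/2$.

**Theorem 2.** Every initialization scheme with error probability at most $\epsilon<1$ on all admissible systems (2) satisfies
$$r_s\ge\kappa_s-\log_q\frac5{1-\epsilon}\quad\text{for all }s,\qquad T\ge(m+2)N+m-\log_q\frac5{1-\epsilon}.$$

A scheme that sends only pilots has $r_s=R_sT$. The second inequality therefore gives the bound for such schemes stated in the introduction.

*Remark 1.* Theorem 2 concerns the full class (2). A similar bound holds for networks with at most $N>2m$ unit-delay edges, scalar kernels and zero initial state, if loops and parallel edges are allowed. For that class,
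$$r_s\ge(m+R_s)(N-2m)+mR_s-\log_q\frac7{1-\epsilon}.$$

## V. Derivation of Algorithm 2

The sink knows $u_s$ itself for only about $2N+R_s$ time units. In general this is too short to test all rows of degree less than $k$. It is long enough to test the rows of $W$, because they span few dimensions modulo the true relations.

**Lemma 6.** Let $\deg f=k>N$, and let $V=\{\phi\bmod f:\phi\in\mathcal M(w)\}$. Then $\dim V/(V\cap\mathcal M(w))\le N$.

We also need $W$ to contain enough relations. This follows by working in the field $\mathbb E=\mathbb F[z]/(f)$, whose elements we identify with the polynomials of degree less than $k$.

**Lemma 7.** Let $\nu_1,\dots,\nu_R\ge0$ have sum at most $N<k$, and let $c$ be uniform in $\mathbb E^{1\times R}$. With probability at least $1-q^{N+R-k}$, there are $\gamma_1,\dots,\gamma_R\in\mathbb E$ such that the polynomial matrix with entries $\Gamma_{ji}=\gamma_jc_i\bmod f$ is nonsingular over $\mathbb F(z)$ and satisfies $\deg\Gamma_{ji}<k-\nu_i$.

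**Theorem 3.** On admissible networks, Algorithm 2 runs in polynomial time and has error probability at most $(N+4)|\mathcal S||\mathcal D|q^{-\lambda}$. Its overheads are
$$r_s=R_s(2N+R_s+2\lambda)+m(2N+R_s+\lambda)+N-1\le2\kappa_s+3m\lambda.$$

## VI. Derivation of Algorithm 3

Without a seed, the encoder must make the data exciting by itself. This costs at most one symbol per time unit.

**Lemma 8.** Let $L=(m+1)h-1$. There is an injection from $\mathbb F^{mL-mh}$ into the blocks of length $L$ that are exciting of order $h$. It can be computed and inverted deterministically in time polynomial in $m$ and $h$.

A decoded block then serves as a pilot for the next one. The higher its order, the fewer checks per time unit the next block needs.

**Lemma 9.** Suppose the network is admissible and $u[0:L]$ is exciting of order $h$. Let $L'>L$. From $u[0:L]$, $y_d[0:L']$ and the $h$-sketch of $u[L:L']$, the block $u[L:L']$ can be recovered deterministically in time polynomial in $N,m,l_d,L'$.

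Doubling $h$ roughly doubles the block length and halves the number of checks per time unit. Each stage therefore costs $O(\beta mN)$ symbols. The next lemma tells us when to stop.

**Lemma 10.** If $u[0:T]$ is exciting of order $2N+1$, then the input is informative for every sink.

**Theorem 4.** For a single source of rate $m\ge2$, Algorithm 3 is deterministic, runs in polynomial time and makes no error on any admissible network. Its duration is $O(mN)$ and its overhead is at most $96\beta mN\log_2m+3m^2$.

The constant has not been optimized, and this bound improves on $m(m+1)(2N+1)$ only for large $m$.

## VII. Conclusions

For decodable systems of the form (2), with a public seed and no feedback, the worst-case cost of initialization to source $s$ is $(m+R_s+1)N+mR_s$ symbols, up to an additive logarithmic term. The initialization period must last about $mN$ time units, but a source of high rate can fill most of it with data. We have not determined whether the factor 2 in Theorem 3 or the logarithm in Theorem 4 can be removed in polynomial time. The least overhead for several sources with zero error also remains open.

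## Appendix A. Examples

*Example 1.* Take $q=256$, $N=500$, one source of rate $m=32$, ten sinks and $\lambda=5$.

| Scheme | Duration | Overhead |
|---|---|---|
| Algorithm 2 of [5] | 33,033 | 1,057,056 |
| Any scheme with pilots only, $\epsilon\le1/2$ | at least 17,032 | at least 545,024 |
| Algorithm 2 | 34,726 | 67,027 |
| Algorithm 1 | 17,037 | 33,529 |
| Any scheme, $\epsilon\le1/2$ | at least 17,032 | at least 33,524 |

Both of our algorithms fail with probability below $5\cdot10^{-9}$.

*Example 2.* We illustrate the reduction modulo $f$ in Algorithm 2. Over $\mathbb F_2$, let one source of rate two drive the system
$$x[n+1]=u_2[n],\qquad y_1=u_1+x,\qquad y_2=u_2.$$
Take $f=z^3+z+1$ and $p=(1,z^2+z)$. With $a=z$ we have the relation $\phi=(ap,b)=(z,\ z^3+z^2,\ z,\ z^3+z^2+1)$ of $(u_1,u_2,y_1,y_2)$. Then
$$\begin{aligned}
\phi\bmod f&=(z,\ z^2+z+1,\ z,\ z^2+z),\\
z\phi\bmod f&=(z^2,\ z^2+1,\ z^2,\ z^2+z+1),\\
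z^2\phi\bmod f&=(z+1,\ 1,\ z+1,\ z^2+1).
\end{aligned}$$
The third row produces the signal $x+(1+z^2)u_2$, so it is not a relation. The first two are relations, and their input part has determinant $z^4+z^2+z\neq0$. One long relation has supplied equations for both inputs.

## Appendix B. Proofs

**Proof for Lemma 1.** For a row $\phi$ of degree less than $h$, equations (2) give
$$(\phi w)[n]=g\,x[n]+\sum_{j=0}^{h-1}g_j\,u[n+j]. \tag{6}$$
The vectors $g,g_j$ depend linearly on $\phi$ and not on $n$. When $(\phi w)[n]$ is written in terms of $x_0$ and the inputs, the coefficient of $u[t]$ is the coefficient of $z^{t-n}$ in the expansion of $\phi H_w$ in descending powers. Hence every relation satisfies $\phi H_w=0$, and $\sum_jg_jz^j$ is the polynomial part of $\phi H_w$.

Let $\rho=\operatorname{rank}H_w$. The proper rational functions form a principal ideal domain, so $H_w=H'H''$ with $H',H''$ proper and $H'$ having $\rho$ columns. The polynomial part of $\phi H_w$ is a linear function of that of $\phi H'$, which has $\rho h$ coefficients. By (6), the relations have codimension at most $N+\rho h$ among the rows of degree less than $h$.

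Let $\mathcal M(w)$ have rank $\rho'$ and degree $\nu$. By (3), $(\ell-\rho')h+\nu\le N+\rho h$ for all large $h$. Also $\ell-\rho'\ge\rho$, since relations annihilate $H_w$. Thus $\rho'=\ell-\rho$ and $\nu\le N$, which is (a).

In (b) the transfer matrix has rank $m$, so the basis has $R$ rows. If $cP=0$ for a nonzero row $c$, then $cQ$ is a nonzero relation of $y_J$. This contradicts (a). ∎

**Proof for Lemma 2.** Row reduction gives, in polynomial time, a unimodular $U$ such that $UP$ is row reduced. Its row degrees $e_i$ are at most $e$ and sum to $\deg\det P$. The equation is equivalent to $UPv=Ub$.

Group the scalar equations by the latest vector $v[t]$ they involve. Given $v[0:t]$, there is one equation on $v[t]$ for each $i$ with $e_i\le t$, and these equations are linearly independent. So $v[t]$ has $|\{i:e_i>t\}|$ free symbols. The total number of free symbols is $\sum_ie_i$, and there are none for $t\ge e$. Finally, $U=(UP)\operatorname{adj}(P)/\det P$ has degree at most $Re$. ∎

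**Proof for Lemma 3.** Let $\chi(z)=\det(zI-A)$. Applying $\operatorname{adj}(zI-A)$ to $(zI-A)x=Bu$ gives
$$\chi(z)w=(\chi H_w)(z)\,u, \tag{7}$$
where $\chi H_w$ is polynomial of degree at most $N$. So (4) has a solution with $P_d\ne0$.

For any such solution, the rows of $[-G_d\ \ P_dI]$ are relations, because the input is informative. The equation thus holds for all $n\geq0$, and $G_d=P_dH_d$ has rank $m$. Lemma 2 recovers $u$ from $u[0:N]$. ∎

**Proof for Lemma 4.** For $\phi\in V\setminus\mathcal M(w)$, let $j$ be the first time at which $(\phi w)[j]$ is not identically zero as an affine function of the inputs. We first count the possible signals $\phi w$ for each $j$. For $j=0$ there are at most $q^E$.

If $j\ge1$, then all the $g_i$ in (6) are zero, so $\phi w=gx$. For $i\geq1$, let $X_i$ be the span of all possible values of $x[0],\dots,x[i-1]$. Then $g$ annihilates $X_j$ but not $X_{j+1}$. Since
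$$X_{i+1}=\mathbb Fx_0+AX_i+\operatorname{im}B,$$
the chain stays constant once two consecutive terms agree. Hence $X_1\subsetneq\dots\subsetneq X_{j+1}$. It follows that $j\le N$ and $\dim X_j\ge j-1$, which leaves at most $q^{N-j+1}$ choices of $g$.

Next we bound the probability that one signal vanishes. If $(\phi w)[j]$ is a nonzero constant, the probability is zero, as $j<L$. Otherwise let $u[j+e]$ be the latest input on which it depends. By time invariance, the latest input in $(\phi w)[n]$ is $u[n+e]$ for every $n\ge j$. So the values at times $j,\dots,L-1$ are independent and uniform, and they all vanish with probability $q^{j-L}$. A union bound gives $q^{E-L}+Nq^{N+1-L}$.

For the last claim, (6) allows $E=N+mh\ge2N+1$, and then $Nq^{N+1}\le q^E$. ∎

**Proof for Lemma 5.** Put $\eta=\prod_{i\ge1}(1-2^{-i})^{-1}<3.463$. Order the monomials $z^ae_j$ first by $a$ and then by $j$. Each module has a unique reduced Gröbner basis for this order, its Popov basis, and this basis is row reduced. Its rows have monic leading terms $z^{\nu_j}e_j$, with $j$ in a set $I$ of $R$ columns and $\sum_j\nu_j=\nu$. The other monomials of each row are smaller than its leading term and are not multiples of any leading term.

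Fix $I$. In row $j$, a column $i\notin I$ has $\nu_j+1$ free coefficients if $i<j$, and $\nu_j$ otherwise. These columns can therefore be filled in $q^{m\nu+\iota(I)}$ ways, where $\iota(I)$ counts the pairs $i<j$ with $i\notin I$ and $j\in I$. The sum $\sum_Iq^{\iota(I)}$ is the Gaussian coefficient $\binom{m+R}{R}_q\le\eta q^{mR}$.

The columns in $I$ form the Popov basis of a submodule of $\mathbb F[z]^{1\times R}$ of codimension $\nu$. We count these submodules by their Hermite forms. Such a form is upper triangular, with monic diagonal entries of degrees $\delta_j$ and with entries of degree less than $\delta_j$ above the $j$th of them. Their number is
$$\sum_{\delta_1+\dots+\delta_R=\nu}q^{\sum_jj\delta_j}\le q^{R\nu}\prod_{i=1}^{R-1}\frac1{1-q^{-i}}\le\eta q^{R\nu}.$$
Multiplying the bounds and using $\eta^2<12$ proves the lemma. ∎

**Proof for Theorem 1.** The encoder is well defined, since $R_sT-r_s=(R_s-1)((m+1)N+\lambda)\ge0$.

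Fix a sink. By Lemma 4 with $h=N+1$ and $L=T-N$, the input is informative except with probability $2q^{-\lambda}$. Suppose it is. By Lemma 1(a), a set $J$ then passes step 2 exactly when $H_J$ is nonsingular, and such a set exists by admissibility.

By Lemma 1(b), the list for source $s$ contains $u_s[0:T]$. By Lemmas 2 and 5, its length is at most
$$\sum_{\nu=0}^N12q^{(m+R_s+1)\nu+mR_s}\le12\cdot\tfrac87\,q^{\kappa_s}<14q^{\kappa_s}.$$
For fixed messages, the list is determined by $u[0:T]$, which is independent of $\Phi_s$. Given $u[0:T]$, each wrong block in the list has the correct check values with probability $q^{-r_s}$. So step 3 fails for $s$ with probability at most $14q^{-\lambda}$. Lemma 3 and a union bound over sources and sinks complete the proof. ∎

**Proof for Theorem 2 and Remark 1.** Split the input as $u=(u',u'')$, where $u'$ has $R$ coordinates. We treat two cases together. In the first, $u'=u_s$ and $r=r_s$. In the second, $u'$ is a single coordinate and $r=T$. It suffices to prove
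$$q^r\ge\tfrac15(1-\epsilon)\,q^{(m+R+1)N+mR}. \tag{8}$$

*A family of networks.* Choose a monic $a$ of degree $N$ and polynomials $b_0,\dots,b_m$ of degree less than $N$, with $\gcd(a,b_0,\dots,b_m)=1$. Let $c_N$ be the number of choices. Sorting all tuples by their gcd gives $q^{(m+2)N}=\sum_{j=0}^Nq^jc_{N-j}$. Hence $c_N=q^{(m+2)N}(1-q^{-m-1})$.

On the state space $\mathbb F[z]/(a)$, let $\hat A$ be multiplication by $z$, and let $\hat B$ have columns $b_1,\dots,b_m$. Let the first row of $\hat C$ extract the coefficient of $z^{N-1}$, and choose its other $R-1$ rows freely. Choose any invertible $R\times R$ matrix $D'$ and any $R\times(m-R)$ matrix $D''$. These data define a map $\theta$ on sequences $y=(y',y'')$ by
$$\xi[0]=b_0,\qquad\xi[n+1]=\hat A\xi[n]+\hat By[n],\qquad\theta(y)=\hat C\xi+D'y'+D''y''.$$

Different choices give different maps. Indeed, $\theta$ determines $D'$, $D''$ and all the vectors $\hat C\hat A^nb_j$. The first coordinates of these vectors are the expansion coefficients of $b_j/a$, and by coprimality they determine $a$ and all the $b_j$. The vectors $\hat A^nb_j$ span the state space, so $\hat C$ is determined too. With $\eta$ as in the proof for Lemma 5, there are at least $q^{R^2}/\eta$ choices of $D'$. The set $\Theta$ of maps therefore satisfies
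$$|\Theta|\ge\frac{3}{4\eta}\,q^{(m+R+1)N+mR}>\frac15\,q^{(m+R+1)N+mR}.$$

To $\theta$ we associate the network with state $\xi$ in which each sink receives
$$y''=u'',\qquad y'=(D')^{-1}(u'-\hat C\xi-D''u'').$$
It has the form (2) with $D_d$ invertible, so it is admissible. In this network, $u'=\theta(y)$.

*Packing.* Fix the seed and draw the messages uniformly. Let $\pi$ be the law of $u''$, and let $\mu$ be the product of the uniform measure on sequences in $\mathbb F^R$ with $\pi$. In both cases the law of $u$ is at most $q^r\mu$. Also, $\mu$ is at most $q^{mT}$ times the uniform measure.

For fixed $u''$, the map $u'\mapsto y'$ is a bijection on prefixes of each length. So in every network of the family, the law of $y$ is also at most $q^r\mu$.

Two distinct maps in $\Theta$ agree only on a $\mu$-null set. To see this, note that their difference is either a fixed nonzero sequence or has a first nonzero impulse response coefficient. In the latter case its value at every sufficiently late time depends on a new vector of $y$. It then vanishes identically with probability zero under the uniform measure, and hence under $\mu$.

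Let $\hat u'(y)$ be obtained by re-encoding the messages that a fixed sink decodes, and put $E_\theta=\{y:\hat u'(y)=\theta(y)\}$. These sets are disjoint up to null sets. Success in the network $\theta$ requires $y\in E_\theta$, so
$$\sum_{\theta\in\Theta}\Pr\nolimits_\theta(\text{success})\le q^r\sum_{\theta\in\Theta}\mu(E_\theta)\le q^r.$$
Averaging over the seed gives $(1-\epsilon)|\Theta|\le q^r$, which implies (8).

For Remark 1, use $N'=N-2m$ states and set $b_0=0$. The same count gives
$$|\Theta|\ge\eta^{-1}(1-q^{-m})\,q^{(m+R)N'+mR}>\tfrac17\,q^{(m+R)N'+mR}.$$
Take one relay with $N'$ loops, $m$ edges from the sources and $m$ edges to the sink. It realizes each of these systems with a delay of two time units, and the packing argument is unchanged. ∎

**Proof for Lemma 6.** Let a row-reduced basis of $\mathcal M(w)$ have $\rho$ rows, of degrees $\nu_i$. A combination of these rows modulo $f$ depends only on its coefficients modulo $f$, so $\dim V\le\rho k$. The space $V\cap\mathcal M(w)$ contains every relation of degree less than $k$. By (3) and Lemma 1, its dimension is at least $\rho k-\sum_i\nu_i\ge\rho k-N$. ∎

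**Proof for Lemma 7.** Consider the $\mathbb F$-linear map that sends $\gamma\in\mathbb E$ to the coefficients of $z^{k-1-\nu_i},\dots,z^{k-1}$ in $\gamma c_i\bmod f$, for all $i$. It has at most $N+R$ coordinates.

If it is not onto, then $\sum_i\psi_i(\gamma c_i)=0$ for all $\gamma$, where each $\psi_i$ is a linear combination of the indicated coefficients and some $\psi_j$ is nonzero. There are fewer than $q^{N+R}$ such tuples $(\psi_i)$. Fix one. Since $\mathbb E$ is a field, distinct values of $c_j$ give distinct forms $\gamma\mapsto\psi_j(\gamma c_j)$. Given the other $c_i$, at most one value of $c_j$ therefore satisfies the identity. So the map is onto except with probability $q^{N+R-k}$.

When it is onto, choose $\gamma_j$ so that $\deg\Gamma_{jj}=k-1-\nu_j$ and $\deg\Gamma_{ji}<k-1-\nu_i$ for $i\ne j$. The diagonal term of $\det\Gamma$ then has larger degree than every other term, so $\det\Gamma\ne0$. ∎

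**Proof for Theorem 3.** Fix a source and a sink, and write $R=R_s$ and $w=(u_s,y_d)$. The number of checks is $R(L_2+k-1)+L_1+N-L_2\le RT$. This equals the stated $r_s$, and the bound $2\kappa_s+3m\lambda$ follows from $R\le m$.

Fix $J$ with $H_J$ square and nonsingular. Let $M=[P^*\ \ Q^*]$ be the basis of $\mathcal M(u_s,y_J)$ from Lemma 1(b), with row degrees $\nu_i$. Pad it with zero columns for the outputs outside $J$. Put $a=\det P^*$ and $c=p\operatorname{adj}(P^*)$. Then
$$cM=(ap,b),\qquad b=p\operatorname{adj}(P^*)\,Q^*.$$
By Cramer's rule, the entries of $\operatorname{adj}(P^*)Q^*$ are $R\times R$ minors of $M$, up to sign. So $\deg a\le N$ and $\deg b<N+k$. As $cM$ is a relation, $(a,b)\in Z$. Since $f$ is irreducible of degree greater than $N$, the matrix $P^*$ is invertible modulo $f$. Hence $c\bmod f$ is uniform in $\mathbb E^{1\times R}$.

Consider three events.

1. Every row of degree less than $N+k$ that vanishes on $(u,y_d)$ up to $L_1$ is a relation. By Lemma 4, this fails with probability at most $2q^{-\lambda}$.
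2. Every row in the space $V$ of Lemma 6 that vanishes on $w$ up to $L_2$ is a relation. The space $V$ does not depend on the seed. By Lemma 4 with $E=N$, this fails with probability at most $(N+1)q^{-\lambda}$.
3. The conclusion of Lemma 7 holds for $c\bmod f$. This fails with probability at most $q^{-\lambda}$.

Suppose all three hold. By the first, $W\subseteq V$. By the second, $W_0\subseteq\mathcal M(w)$.

Take $\Gamma$ from the third event. Row $j$ of $\Gamma M$ is a relation of degree less than $k$, and it is congruent to $\gamma_j(ap,b)$ modulo $f$. It therefore lies in $W$, and hence in $W_0$. The input part $\Gamma P^*$ of these rows is nonsingular. So the input parts of any basis of $W_0$ have rank $R$ over $\mathbb F(z)$, and the sink can select $[P\ \ Q]$. This matrix consists of relations of degree less than $k$, and $u_s[0:k]$ is known. Lemma 2 recovers $u_s$.

Since $T-N\ge L_1$, the first event also makes the input informative, so Lemma 3 applies. A union bound over sources and sinks gives the error probability. Every step is linear algebra over $\mathbb F$ or $\mathbb F[z]$ on matrices of polynomial size and degree. ∎

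**Proof for Lemma 8.** Fill $v[0:h-1]$ with message symbols. For $n=0,\dots,mh-1$, choose $v[n+h-1]$ as follows. Let $Y_n$ be the space of rows of degree less than $h$ that vanish on $v$ up to $n$. It depends only on the vectors already chosen.

- If $Y_n$ contains a row $\phi$ of degree $h-1$, select by a fixed rule such a row and a coordinate where its leading coefficient is nonzero. Put message symbols in the other $m-1$ coordinates. Set the selected coordinate so that $(\phi v)[n]=1$.
- Otherwise, put zero in the first coordinate and message symbols in the others.

We claim that $Y_{n+1}\subsetneq Y_n$ whenever $Y_n\ne0$. This is clear in the first case. In the second, take a nonzero $\phi\in Y_n$ of largest degree. If $\phi\in Y_{n+1}$, then $z\phi\in Y_n$, a contradiction. Since $\dim Y_0=mh$, we get $Y_{mh}=0$, so the block is exciting of order $h$.

Exactly $mh$ positions carry no message symbol. They can be recomputed from the block, which inverts the map. ∎

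**Proof for Lemma 9.** Form a matrix $\mathcal H$ with columns $c=0,\dots,L'-h$. The upper part of column $c$ is $y_d[c:c+h]$. Below it are $mh$ *input rows*. Input row $ih+j$ holds $u_i[c+j]$, for $0\le i<m$ and $0\le j<h$. Call a row *new* if it is not in the span of the rows above it. Call a column *new* if it is not in the span of the columns to its left.

*Few rows and columns are new.* Column $c$ is a fixed linear function of $x[c]$ and $u[c:c+h]$, so $\operatorname{rank}\mathcal H\le N+mh$. The columns $c\le L-h$ already have rank at least $mh$, since $u[0:L]$ is exciting. Hence at most $N$ columns with $c>L-h$ are new.

By Lemma 1(b) and (3), there are at least $mh-N$ relations of degree less than $h$ whose input parts are linearly independent over $\mathbb F$. Each places a combination of input rows in the span of the upper rows. Hence at most $N$ input rows are new.

*Votes.* Consider the entry $\omega$ in input row $r$ and column $c$. Write the submatrix that has this entry as its lower right corner, and extends to the top and left of $\mathcal H$, as
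$$\begin{pmatrix}X&b\\a&\omega\end{pmatrix}.$$
If $a=\gamma X$ for some row vector $\gamma$, the entry casts the vote $\gamma b$. Otherwise it abstains.

If neither its row nor its column is new, the entry votes correctly. Indeed, $\gamma$ exists, and some column vector $\delta$ satisfies $b=X\delta$ and $\omega=a\delta$. Then $\gamma b=\gamma X\delta=\omega$.

*Decoding.* Process the diagonals $r+c=\tau$ in increasing order. The votes on a diagonal use only received symbols and entries of earlier diagonals, which are known by induction. The unknown symbols on diagonal $\tau$ are the $u_i[\tau-ih]$ with $L\le\tau-ih<L'$. All their copies lie in columns $c>L-h$. A diagonal meets each row and each column at most once, so at most $2N$ of these copies fail to vote correctly.

Estimate each unknown symbol by the value that receives the votes of more than half of its copies, or by zero if there is no such value. A symbol at a time $n\le L'-h$ has $h$ copies. It is estimated wrongly only if at least $h/2$ of them fail, and this happens for at most $4N/h$ symbols. At most one unknown symbol on the diagonal has time greater than $L'-h$, because the times are spaced by $h$. So there are at most $t_h$ wrong estimates.

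The sketch (5) supplies $2t_h$ Reed–Solomon syndromes of the vector of unknown symbols on this diagonal. Syndrome decoding corrects the estimates, and the induction continues. ∎

**Proof for Lemma 10.** Let $w=(u,y_d)$, and let $\phi$ of degree at most $N$ vanish on $w$ up to $T-N$. By (7), the row $\phi\chi H_w$ vanishes on $u$ up to $T-2N$. Its degree is at most $2N$, so it is zero.

Thus $\phi w$ does not depend on the input and is annihilated by the monic polynomial $\chi$ of degree $N$. Its first $N$ values are zero, so it is the zero sequence. ∎

**Proof for Theorem 4.** The pilot exists by Lemma 8. Note that $m^2h_0\le32\beta mN+m^2$. If $K=0$, only the pilot is sent. Its cost is at most $2m^2h_0$, which is within the stated bound, and Lemmas 10 and 3 give correct decoding.

Let $K\ge1$. Then $32\beta N/m\le h_0\le h_{K-1}\le2N$. This gives $m\ge16\beta$, $h_K\le4N$ and $K\le\log_2m-3$.

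With $h=h_{j-1}\le2N$, the sketch of data block $j$ has at most
$$2\beta t_h(3m+1)h\le2\beta(4N+h)(3m+1)\le48\beta mN$$
symbols. Also $2\beta t_{h_0}\le8\beta N/h_0+2\beta\le m/2$. So the blocks of length $L=mh_0+96\beta NK$ with zero $h_0$-sketch form a space of dimension at least
$$mL-\tfrac m2(L+mh_0)=48\beta mNK.$$
The header can therefore hold all the sketches.

The pilot is known and exciting of order $h_0$, so Lemma 9 recovers the header and with it the sketches. When the sink reaches data block $j$, its known prefix contains a block that is exciting of order $h_{j-1}$. Lemma 9 then recovers block $j$. In the end $u[0:T]$ is known and is exciting of order $h_K\ge2N+1$. Lemmas 10 and 3 complete the decoding.

The pilot and the header cost at most $3m^2h_0+96\beta mNK$ symbols. By Lemma 8, the data blocks cost $\sum_{j=1}^Kmh_j\le8mN$. The overhead is thus at most
$$96\beta mN(K+1)+8mN+3m^2\le96\beta mN\log_2m+3m^2.$$
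Adding the block lengths gives $T=O(mN+\beta N\log m)=O(mN)$. All steps are deterministic and take polynomial time. ∎
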